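\documentclass{amsart}

\usepackage{amssymb,latexsym,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\A}{{\mathcal{A}}}
\newcommand{\D}{{\mathcal{D}}}
\newcommand{\Sg}{{\mathcal{S}}}
\newcommand{\U}{{\mathsf{U}}}
\newcommand{\dd}{{\mathbf{d}}}

\begin{document}

\begin{abstract}
In this note, we ask how much a change of metric can speed up incremental convergence. We consider $C^1$ control systems with compact input set that are incrementally globally asymptotically stable in a complete metric inducing the usual topology. On the attractor, an incremental stability bound valid in any metric, continuous or not, also bounds the Euclidean distance up to a constant factor. We characterize the supremum of the exponential rates achieved by continuous metrics; it is infinite exactly when all inputs share an equilibrium. For $C^2$ systems whose attractor has interior points, a rate is achieved by some metric if and only if the variational equation decays at that rate on the attractor, and it is then achieved by a complete Finsler metric.
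\end{abstract}

\title[Metric-independent rates of incremental stability]{Metric-independent rates of incremental stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Control Systems and Convergence Rates}
\subsection{Notation}
We write $\R^+$ and $\R_0^+$ for the positive and the nonnegative reals, $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm, and $\Vert\cdot\Vert_\infty$ for the essential supremum norm. The Jacobian of a map $g$ is $Dg$, and we often abbreviate $g(x)$ to $gx$ and $g\circ h$ to $gh$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\R_0^+$. A continuous function $\beta$ is of class $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal{K}_\infty$ for each $t\geq0$ and $\beta(r,\cdot)$ decreases to zero for each $r>0$.

A \emph{metric} on $\R^n$ is only required to satisfy the metric axioms. A metric $\dd$ is \emph{continuous} if each function $\dd(\cdot,y)$ is continuous for the Euclidean topology. It is \emph{regular} if it is complete and induces the Euclidean topology. Balls and topological terms are Euclidean unless another metric is named. The letter $C$ denotes positive constants that may change from line to line and never depend on time or on the input.

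\subsection{Control Systems}
We work with the following subclass of the systems in \cite{ZM}.

\begin{definition}
A control system is a quadruple $\Sigma=(\R^n,\U,\mathcal{U},f)$ in which:
\begin{itemize}
\item $\U\subset\R^m$ is nonempty and compact;
\item $\mathcal{U}$ consists of the measurable functions from $\R_0^+$ to $\U$;
\item $f:\R^n\times\U\rightarrow\R^n$ and $\partial f/\partial x$ are continuous.
\end{itemize}
It is of class $C^2$ if $\partial^2f/\partial x^2$ also exists and is continuous.
\end{definition}

The solution of $\dot\xi=f(\xi,\upsilon)$ with input $\upsilon\in\mathcal{U}$ and $\xi(0)=x$ is denoted by $\xi_{x\upsilon}$. We only consider forward complete systems, whose solutions exist for all $t\geq0$. For these, the states reached from a compact set in bounded time form a bounded set \cite[Proposition 5.1]{LSW}.

Let $\Sg_t$ be the set of \emph{transition maps} $x\mapsto\xi_{x\upsilon}(t)$, $\upsilon\in\mathcal{U}$, and let $\Sg=\bigcup_{t\geq0}\Sg_t$. Concatenation of inputs gives $\Sg_t\Sg_s=\Sg_{t+s}$. Each transition map is a $C^1$ diffeomorphism of $\R^n$ onto an open set, and so is bi-Lipschitz on compact sets. The transition map of the constant input $u$ is written $\phi^u_t$. A set $Q$ is \emph{invariant} if $g(Q)\subseteq Q$ for all $g\in\Sg$.

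\subsection{Stability notions}
The first two notions below are due to Zamani and Tabuada \cite{ZT}. For the Euclidean metric they are the $\delta$-GAS and $\delta$-ISS properties of Angeli \cite{angeli}.

\begin{definition}
Let $\dd$ be a metric. A control system is $\delta_\exists$-GAS, equipped with $\dd$, if for some $\beta\in\mathcal{KL}$
\begin{equation}\label{GAS}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\leq\beta(\dd(x,x'),t)
\end{equation}
for all $t,x,x',\upsilon$. It is $\delta_\exists$-ISS, equipped with $\dd$, if for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}_\infty$
\begin{equation}\label{ISS}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\leq\beta(\dd(x,x'),t)+\gamma(\Vert\upsilon-\upsilon'\Vert_\infty)
\end{equation}
for all $t,x,x',\upsilon,\upsilon'$. The metric $\dd$ achieves the rate $\lambda>0$ if \eqref{GAS} holds with $\beta(r,t)=Ce^{-\lambda t}r$ for some $C$. We denote by $\lambda^*(\Sigma)\in[0,\infty]$ the supremum of the rates achieved by continuous metrics, with $\lambda^*(\Sigma)=0$ if there is none.
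\end{definition}

\begin{definition}[\cite{ZM}]\label{Lya}
A smooth function $V:\R^n\times\R^n\rightarrow\R_0^+$ is a $\delta_\exists$-GAS Lyapunov function with decay constant $\kappa>0$ if, for some metric $\dd$, some $\underline\alpha,\overline\alpha\in\mathcal{K}_\infty$, and all $x,x',u$:
\begin{itemize}
\item[(i)] $\underline\alpha(\dd(x,x'))\leq V(x,x')\leq\overline\alpha(\dd(x,x'))$;
\item[(ii)] $\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial x'}f(x',u)\leq-\kappa V(x,x')$.
\end{itemize}
\end{definition}

Zamani and Majumdar \cite{ZM} show that such a function exists whenever \eqref{GAS} holds with a continuous metric. Thus $V$ always decays exponentially, and $\kappa$ can be made as large as desired by taking powers of $V$. The metric in their definitions is also free. This raises the question studied here: \emph{can the metric itself be chosen to decay exponentially, and at which rates?} More generally, can a change of metric improve $\beta$ or $\gamma$?

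Several known results suggest that every rate should be achievable. A continuous map with a stable, globally attracting fixed point in $\R^n$ is a contraction, with any prescribed ratio, in a suitable metric \cite{meyers}. Gr\"une, Sontag, and Wirth \cite{GSW} show, for $n\neq4,5$, that a change of variables turns uniform asymptotic stability of an equilibrium into exponential stability, and ISS into a finite energy gain. For finite families of maps, Kameyama \cite{kameyama} found that topological contraction need not come from a contracted metric, although it does for affine maps \cite{ABVW}; see also \cite{BKNNS}. Converse contraction theorems such as \cite{AJP,WD} produce differential Lyapunov functions in the sense of \cite{FS}. They start from an exponential estimate in a Euclidean or Riemannian distance, which can be differentiated along the diagonal, and so they do not address other metrics.

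We answer the question under the following hypothesis, which holds in particular for every $\delta$-GAS system.

\begin{assumption}\label{ass}
The control system $\Sigma$ is $\delta_\exists$-GAS, equipped with some regular metric $\dd_0$.
\end{assumption}

The metric $\dd_0$ only serves to provide equilibria and an attractor. The metrics that we compare need have no relation to it. Theorem~\ref{rigid} shows that none of them does better than the Euclidean metric on the attractor, with no controllability hypothesis. Theorem~\ref{general} characterizes $\lambda^*(\Sigma)$. Theorem~\ref{finsler} identifies the exact set of achievable rates when $\Sigma$ is of class $C^2$ and the attractor has interior points. For such systems it extends the converse contraction theorems from Riemannian distances to all metrics, with no loss of rate.

\subsection{Comparison with the Euclidean metric}
Our first lemma collects standard facts. The attractor is obtained by the method of Hutchinson \cite{hutchinson}.

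\begin{lemma}\label{attractor}
Let $\Sigma$ satisfy Assumption~\ref{ass}. Then:
\begin{itemize}
\item[(i)] each flow $\phi^u_t$ has a stable equilibrium $q_u$ that attracts compact sets uniformly;
\item[(ii)] there is a compact invariant set $\A$, the attractor, that contains every $q_u$ and is the Hausdorff limit of $\overline{\Sg_tQ}$, as $t\rightarrow\infty$, for every nonempty compact $Q$;
\item[(iii)] there are $\kappa_0>0$ and a smooth function $W:\R^n\rightarrow\R_0^+$ with compact sublevel sets such that $W^{-1}(0)=\A$ and $\frac{\partial W}{\partial x}f(x,u)\leq-\kappa_0W(x)$ for all $x,u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(T_t)_{t\geq0}$ be a semigroup on a complete metric space $(X,\rho)$ with $\rho(T_tx,T_ty)\leq\beta(\rho(x,y),t)$. Given $\varepsilon>0$, pick an integer $J\geq1$ with $\beta(\varepsilon,J)\leq\varepsilon/2$. For a large integer $i$ we have $\rho(T_{i+j}x,T_ix)\leq\varepsilon/2$ for $j=0,\dots,J$. The closed $\rho$-ball of radius $\varepsilon$ about $T_ix$ is then mapped into itself by $T_J$, so it contains all later integer iterates. Hence these iterates converge to a fixed point of $T_1$. This fixed point is unique, and so it is fixed by every $T_t$, because $T_t$ commutes with $T_1$.

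Applying this to $\phi_t^u$ on $(\R^n,\dd_0)$ gives (i). Applying it to $Q\mapsto\overline{\Sg_tQ}$, on the nonempty compact sets with the Hausdorff metric of $\dd_0$, gives $\A$. Hausdorff convergence of compact sets depends only on the topology, and $q_u\in\A$ because $\A$ is closed and invariant. This proves (ii).

Finally, $\dd_0(gx,\A)\leq\beta(\dd_0(x,\A),t)$ for $g\in\Sg_t$. So $\A$ is uniformly stable, it attracts compact sets uniformly, and trajectories from a compact set are uniformly bounded. Thus $\A$ is uniformly globally asymptotically stable in the Euclidean metric. Statement (iii) is the converse Lyapunov theorem for such a set \cite{LSW,TP}, in the form given in \cite[Theorem 1.8]{ZM}.
\end{proof}

By (iii), every compact set lies in a compact invariant set. From now on we fix $u_0\in\U$ and put $\phi_t=\phi_t^{u_0}$ and $q=q_{u_0}$. A \emph{$j$-family} is a map $G:(\R^+)^j\times\R^n\rightarrow\R^n$ of the form
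\begin{equation}\label{family}
G(s,x)=g_j\phi^{u_j}_{s_j}\cdots g_1\phi^{u_1}_{s_1}g_0(x),
\end{equation}
with fixed $g_0,\dots,g_j\in\Sg$ and $u_1,\dots,u_j\in\U$. It is of class $C^1$, and $G(s,\cdot)\in\Sg$ for every $s$.

The next lemma says that all points of $\A$ near $q$ can be steered exactly onto one and the same disc. Choosing a family of maximal rank is the classical device of \cite{krener,sussmann}. Here incremental stability takes the place of a Lie rank condition and of motion in backward time.

\begin{lemma}\label{disc}
Let $\Sigma$ satisfy Assumption~\ref{ass} and suppose that $\A$ is not a point. Then there are $k\geq1$, a $k$-family $G$, a parameter $s^0$, and a $k$-dimensional embedded $C^1$ submanifold $\D\subseteq G((\R^+)^k,q)\subseteq\A$ through $o=G(s^0,q)$ with the following properties.
\begin{itemize}
\item[(i)] Every neighborhood of $(s^0,q)$ contains a product $I\times B$ of open balls about $s^0$ and $q$ such that, for some $r>0$, the set $\D_r=\{w\in\D:\Vert w-o\Vert\leq r\}$ is compact and
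\begin{equation}\label{steer}
\D_r\subseteq G(I,p)\subseteq\D\qquad\text{for all }p\in\A\cap B.
\end{equation}
\item[(ii)] The attractor lies in a $k$-dimensional embedded $C^1$ submanifold $\mathcal{M}$. The sets $g(\D)$, $g\in\Sg$, are open in $\mathcal{M}$, and their union is dense in $\A$.
\end{itemize}
In particular, $\A$ has interior points if and only if $k=n$.
\end{lemma}

\begin{proof}
Let $k(x)\in\{0,\dots,n\}$ be the largest $j$ such that $\partial_sG(s,x)$ is injective for some $j$-family $G$ and some $s$. The function $k(\cdot)$ is lower semicontinuous, and $k(gx)\leq k(x)$ for $g\in\Sg$. If $x,x'\in\A$, then $x'$ is a limit of points $gx$ by Lemma~\ref{attractor}(ii), so $k(x')\leq k(x)$. Hence $k(\cdot)$ has a constant value $k$ on $\A$. A point of $\A\setminus\{q\}$ is moved by $\phi_t$, so $k\geq1$.

Choose a $k$-family $G$ and $s^0$ with $\partial_sG(s^0,q)$ injective. Let $E$ be the image of this matrix and $P$ the orthogonal projection onto $E$. By the inverse function theorem,
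\[
(s,p)\mapsto\left(P(G(s,p)-o),\,p\right)
\]
maps a neighborhood $\mathcal{N}_0$ of $(s^0,q)$ diffeomorphically onto $Y\times B_0$, where $Y\subset E$ and $B_0\subset\R^n$ are open balls about $0$ and $q$. In particular, $P\partial_sG$ is invertible on $\mathcal{N}_0$. Write the inverse map as $(y,p)\mapsto(\sigma(y,p),p)$ and put
\[
H(y,p)=G(\sigma(y,p),p),\qquad\D=H(Y,q).
\]
Since $P(H(y,p)-o)=y$, the set $\D$ is a $C^1$ graph over $Y$.

Let $p\in\A\cap B_0$. The map $(\tau,s,x)\mapsto G(s,\phi_\tau x)$ is a $(k+1)$-family, so at $x=p$ its derivative in $(\tau,s)$ has rank at most $k$. Taking $s=\sigma(y,p)$ and letting $\tau\rightarrow0$, we find that $\partial_xG(s,p)f(p,u_0)$ belongs to the image of $\partial_sG(s,p)$. By the chain rule, so does $\partial_pH(y,p)f(p,u_0)$. The latter vector is annihilated by $P$, because $PH$ does not depend on $p$. As $P\partial_sG$ is invertible,
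\[
\partial_pH(y,p)f(p,u_0)=0\qquad\text{for all }y\in Y,\ p\in\A\cap B_0.
\]
Let $B_1$ be an open ball about $q$ with $\phi_t(B_1)\subseteq B_0$ for all $t\geq0$. For $p\in\A\cap B_1$ the curve $\phi_tp$ stays in $\A\cap B_0$ and tends to $q$. Therefore
\begin{equation}\label{same}
H(y,p)=H(y,q)\qquad\text{for all }y\in Y,\ p\in\A\cap B_1.
\end{equation}

Given a neighborhood $\mathcal{N}$ of $(s^0,q)$, take $I\times B\subseteq\mathcal{N}\cap\mathcal{N}_0$ with $B\subseteq B_1$. The second inclusion in \eqref{steer} follows from \eqref{same}. Now shrink $B$ and choose $r$, smaller than the radius of $Y$, so that $\sigma(y,p)\in I$ whenever $\Vert y\Vert\leq r$ and $p\in B$. Every point of $\D_r$ equals $H(y,q)$ for some $\Vert y\Vert\leq r$. Hence $\D_r$ is compact, and \eqref{same} gives the first inclusion.

For (ii), take $T$ with $\phi_T(\A)\subseteq B$, and let $\mathcal{M}$ be the preimage of $\D$ under the transition map $G(s^0,\cdot)\circ\phi_T$. It contains $\A$ by \eqref{steer}. Each $g(\D)\subseteq\A$ is a $k$-dimensional submanifold contained in $\mathcal{M}$, so it is open in $\mathcal{M}$. Density follows from Lemma~\ref{attractor}(ii).
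\end{proof}

We come to the first main result. Step~3 of its proof adapts a chain argument of Le Donne \cite[Proposition 3.3]{ledonne}. He treats geodesic metrics that induce the usual topology and admit a transitive family of uniformly bi-Lipschitz diffeomorphisms. In our setting transitivity has to come from Lemma~\ref{disc}, and the required continuity of the metric has to be proved.

\begin{theorem}\label{rigid}
Let $\Sigma$ satisfy Assumption~\ref{ass}, and let $\dd$ be any metric for which \eqref{GAS} holds. Then there is $c>0$ such that
\begin{equation}\label{lower}
\Vert x-x'\Vert\leq c\sup_{g\in\Sg}\dd(gx,gx')\qquad\text{for all }x,x'\in\A.
\end{equation}
Consequently, for all $x,x'\in\A$, $\upsilon\in\mathcal{U}$, and $t\geq0$,
\begin{equation}\label{eucGAS}
\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon}(t)\Vert\leq c\,\beta(\dd(x,x'),t).
\end{equation}
If \eqref{ISS} holds, then for all $x,x'\in\A$, $\upsilon,\upsilon'\in\mathcal{U}$, and $t\geq0$,
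\begin{equation}\label{eucISS}
\Vert\xi_{x\upsilon}(t)-\xi_{x'\upsilon'}(t)\Vert\leq c\,\beta(\dd(x,x'),t)+c\,\gamma(\Vert\upsilon-\upsilon'\Vert_\infty).
\end{equation}
\end{theorem}

\begin{proof}
Write $\dd^*(x,x')$ for the supremum in \eqref{lower}; it is at most $\beta(\dd(x,x'),0)$. We may assume that $\A$ is not a point, and we use the objects of Lemma~\ref{disc}. The matrix $R=\partial_xG(s^0,q)$ is invertible. We can therefore choose $I$, $B$, and $r$ so that \eqref{steer} holds and
\begin{equation}\label{almost}
\Vert\partial_xG(s,p)v-Rv\Vert\leq\tfrac12\Vert Rv\Vert\qquad\text{for all }(s,p)\in I\times B,\ v\in\R^n.
\end{equation}
Fix $T$ such that, for all $t\geq T$, we have $\phi_t(\A)\subseteq B$ and the set $R\phi_t(\A)$ has Euclidean diameter at most $r/3$.

\emph{Step 1: $\D$ has finite $\dd$-diameter.}
By \eqref{GAS}, transition maps send $\dd$-bounded sets to $\dd$-bounded sets. If $X$ is $\dd$-bounded, then so is $\bigcup_{s\geq0}\phi_s^u(X)$, since $\dd(\phi_s^ux,q_u)\leq\beta(\dd(x,q_u),0)$. Using these two facts alternately in \eqref{family} shows that $G((\R^+)^k,q)$ is $\dd$-bounded. Let $\Delta<\infty$ be the $\dd$-diameter of $\D$.

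\emph{Step 2: $\dd(o,\cdot)$ is continuous on $\D_r$.}
Let $w\in\D_r$ and $t\geq T$. By \eqref{steer} there is $s\in I$ such that the transition map $g=G(s,\cdot)\circ\phi_t$ sends $o$ to $w$, and $g(\D)\subseteq\D$. The restriction of $g$ to $\D$ is an immersion between manifolds of equal dimension, so $g(\D)$ is a neighborhood of $w$ in $\D$. Its $\dd$-diameter is at most $\beta(\Delta,t)$, which tends to zero as $t\rightarrow\infty$. This proves continuity at $w$. By compactness there is $\varepsilon>0$ such that
\begin{equation}\label{gap}
\dd(o,w)\geq\varepsilon\qquad\text{for all }w\in\D_r\text{ with }\Vert w-o\Vert\geq r/6.
\end{equation}

\emph{Step 3: crossing the disc with copies of one pair.}
Let $x\neq x'$ be points of $\A$, and put $p=\phi_Tx$, $p'=\phi_Tx'$, and $v=R(p'-p)$. Then $0<\Vert v\Vert\leq r/3$, so there is an integer $J$ with $r/3\leq J\Vert v\Vert\leq2r/3$. Integrating \eqref{almost} along the segment from $p$ to $p'$ gives
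\begin{equation}\label{step}
\Vert G(s,p')-G(s,p)-v\Vert\leq\tfrac12\Vert v\Vert\qquad\text{for all }s\in I.
\end{equation}
Set $w_0=o$. Given $w_j\in\D_r$, use \eqref{steer} to choose $s^{(j)}\in I$ with $G(s^{(j)},p)=w_j$, and set $w_{j+1}=G(s^{(j)},p')\in\D$. By \eqref{step} and induction,
\[
\Vert w_j-o-jv\Vert\leq\tfrac12j\Vert v\Vert.
\]
Hence $w_j\in\D_r$ for all $j\leq J$, so the construction reaches $w_J$, and $\Vert w_J-o\Vert\geq r/6$. Each pair $(w_j,w_{j+1})$ is the image of $(x,x')$ under a transition map. By \eqref{gap},
\[
\varepsilon\leq\sum_{j=0}^{J-1}\dd(w_j,w_{j+1})\leq J\,\dd^*(x,x')\leq\frac{2r}{3\Vert v\Vert}\,\dd^*(x,x').
\]
Since $R\phi_T$ is bi-Lipschitz on $\A$, this proves \eqref{lower}.

Finally, apply \eqref{lower} to the states reached at time $t$. Applying $g\in\Sg$ to both states amounts to continuing both trajectories with a common input. This does not decrease the elapsed time and does not increase the distance between the inputs. Thus \eqref{GAS} gives \eqref{eucGAS}, and \eqref{ISS} gives \eqref{eucISS}.
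\end{proof}

\subsection{Characterizations of incremental exponential stability}
The next theorem describes $\lambda^*(\Sigma)$ without any choice of metric. It is the best rate at which the motion on the attractor can be recovered from the current state by a static map. The supremum used to build the metric is a standard remetrization device; see \cite{BKNNS}.

\begin{theorem}\label{general}
Let $\Sigma$ satisfy Assumption~\ref{ass} and let $\lambda\geq0$. The following are equivalent:
\begin{itemize}
\item[(1)] $\lambda<\lambda^*(\Sigma)$.
\item[(2)] There are $\mu>\lambda$ and a continuous map $\pi:\R^n\rightarrow\R^n$, equal to the identity on $\A$, such that for every compact $Q$ there is $C_Q$ with
\[
\Vert\pi(\xi_{x\upsilon}(t))-\xi_{a\upsilon}(t)\Vert\leq C_Qe^{-\mu t}\qquad\text{for all }x\in Q,\ a\in\A,\ \upsilon\in\mathcal{U},\ t\geq0.
\]
\item[(3)] There are $\nu>\lambda$ and a regular metric for which \eqref{GAS} holds with $\beta(r,t)=e^{-\nu t}r$.
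\end{itemize}
\end{theorem}

\begin{proof}
Clearly (3) implies (1). Assume (1), and let a continuous metric $\dd$ achieve a rate $\mu>\lambda$. By \eqref{lower} there is $c_1$ with $\Vert a-a'\Vert\leq c_1\dd(a,a')$ on $\A$. Extend the coordinate functions from $\A$ by McShane's formula \cite{mcshane}:
\[
\pi_i(x)=\inf_{a\in\A}\left(a_i+c_1\dd(x,a)\right),\qquad i=1,\dots,n.
\]
Then $\pi$ is the identity on $\A$. Each $\pi_i$ is $c_1$-Lipschitz for $\dd$, and hence continuous. For $g\in\Sg_t$ and $a\in\A$,
\[
\Vert\pi(gx)-ga\Vert=\Vert\pi(gx)-\pi(ga)\Vert\leq Ce^{-\mu t}\dd(x,a).
\]
As $\dd$ is bounded on compact sets, (2) follows.

Assume (2). With $W$ from Lemma~\ref{attractor}, put $w=W^{\mu/\kappa_0}$, so that $w(gx)\leq e^{-\mu t}w(x)$ for $g\in\Sg_t$. The map
\[
\Phi(x)=(\pi(x),\,w(x),\,w(x)x)\in\R^{2n+1}
\]
is continuous and proper. It is injective because $w>0$ off $\A$, while on $\A$ we have $\Phi(x)=(x,0,0)$. For compact $Q$ and $g\in\Sg_t$, the set $\Phi(gQ)$ has diameter at most $C_Qe^{-\mu t}$. Choose $\nu$ with $\lambda<\nu<\mu$ and define
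\[
\dd(x,x')=\sup_{t\geq0}\ \sup_{g\in\Sg_t}e^{\nu t}\Vert\Phi(gx)-\Phi(gx')\Vert.
\]
This is a finite metric, and $\dd(gx,gx')\leq e^{-\nu t}\dd(x,x')$ for $g\in\Sg_t$. On $Q\times Q$, the terms with $t\geq T$ are at most $C_Qe^{-(\mu-\nu)T}$, and those with $t\leq T$ are equicontinuous by Gronwall's inequality. So $\dd$ is continuous. Its closed balls are compact, since $\dd(x,x')\geq\Vert\Phi(x)-\Phi(x')\Vert$. A continuous metric with compact closed balls is regular, and (3) follows.
\end{proof}

It follows that the freedom found in \cite{GSW,meyers} survives only when the input cannot move the equilibrium.

\begin{corollary}\label{dichotomy}
Let $\Sigma$ satisfy Assumption~\ref{ass}. If the vector fields $f(\cdot,u)$, $u\in\U$, have a common zero, then $\lambda^*(\Sigma)=\infty$. Otherwise no metric achieves a rate larger than the Lipschitz constant $L$ of $f(\cdot,u_0)$ on $\A$.
\end{corollary}

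\begin{proof}
By Lemma~\ref{attractor}(ii), there is a common zero exactly when $\A$ is a point. In that case a constant map $\pi$ satisfies statement (2) of Theorem~\ref{general} for every $\mu$. Otherwise take $x\neq x'$ in $\A$, and compare $\Vert\phi_tx-\phi_tx'\Vert\geq e^{-Lt}\Vert x-x'\Vert$ with \eqref{eucGAS}.
\end{proof}

When $\lambda^*(\Sigma)$ is finite, a large $\kappa$ in Definition~\ref{Lya} has to be paid for in the triangle inequality.

\begin{corollary}\label{quasi}
Let $V$ be a symmetric $\delta_\exists$-GAS Lyapunov function for $\Sigma$ with decay constant $\kappa$. If $V(x,z)\leq\Lambda\max\{V(x,y),V(y,z)\}$ for some $\Lambda>1$ and all $x,y,z$, then $\kappa\leq\lambda^*(\Sigma)\log_2\Lambda$.
\end{corollary}

\begin{proof}
For $\theta=1/\log_2\Lambda$, the function $V^\theta$ satisfies the same inequality with constant $2$. Frink's lemma \cite{frink} then provides a metric $\dd$ with $V^\theta/4\leq\dd\leq V^\theta$. This metric is continuous and achieves the rate $\kappa\theta$.
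\end{proof}

We now turn to the variational equation. For compact $Q$, put
\[
M_Q(t)=\sup\{\Vert Dg(x)\Vert:x\in Q,\ g\in\Sg_t\},\qquad\chi=\limsup_{t\rightarrow\infty}\frac1t\log M_\A(t).
\]
The exponent $\chi$ is finite. If $g\in\Sg_t$ is generated by $\upsilon$ and $s\leq t$, we write $g_s$ for the map $x\mapsto\xi_{x\upsilon}(s)$. Two technical lemmas are needed. The first consists of standard distortion estimates.

\begin{lemma}\label{distortion}
Let $\Sigma$ be of class $C^2$ and satisfy Assumption~\ref{ass}. Let $Q$ and $Q'$ be compact invariant sets.
\begin{itemize}
\item[(i)] For all $x\in Q$, $x'\in Q'$, and $g\in\Sg_t$,
\begin{equation}\label{duhamel}
\Vert Dg(x)-Dg(x')\Vert\leq C\int_0^tM_Q(t-s)\,\Vert g_sx-g_sx'\Vert\,M_{Q'}(s)\,ds.
\end{equation}
\item[(ii)] Let $\omega\in\R$. If every $x\in\A$ has a time $t_x>0$ with $M_{\{x\}}(t_x)<e^{\omega t_x}$, then $M_Q(t)\leq Ce^{\omega t}$ for all $t\geq0$.
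\item[(iii)] Let $\chi\leq-\lambda<0$ and put $N_Q(t)=\sup_{s\leq t}e^{\lambda s}M_Q(s)$. For all $x\in Q$, $x'\in Q'$, and $g\in\Sg_t$,
\begin{equation}\label{lipschitz}
e^{\lambda t}\Vert Dg(x)-Dg(x')\Vert\leq CN_Q(t)\Vert x-x'\Vert.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z(s)$ and $Z'(s)$ be the values of $\partial f/\partial x$ along the trajectories from $x$ and $x'$. The matrix $X(s)=Dg_s(x')-Dg_s(x)$ solves $\dot X=ZX+(Z'-Z)Dg_s(x')$ with $X(0)=0$. Since $\partial f/\partial x$ is Lipschitz in $x$ on $Q\cup Q'$, uniformly in $u$, variation of constants gives (i).

By (i) and Gronwall's inequality, the maps $Dg$, $g\in\Sg_{t_x}$, are equicontinuous. So the strict inequality in (ii) persists, with the same $t_x$, on an open neighborhood of $x$. Finitely many of these neighborhoods cover $\A$, and all trajectories from $Q$ stay in their union after a fixed time. Apart from an initial and a final piece of bounded duration, any such trajectory can therefore be cut into pieces of durations $t_x$ along which the derivative has norm at most $e^{\omega t_x}$. The chain rule gives (ii).

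For (iii), apply (ii) with $\omega=-3\lambda/4$ to a compact invariant set containing the convex hull of $Q\cup Q'$. We get $M_{Q'}(s)\leq Ce^{-3\lambda s/4}$ and $\Vert g_sx-g_sx'\Vert\leq Ce^{-3\lambda s/4}\Vert x-x'\Vert$. Also $M_Q(t-s)\leq N_Q(t)e^{-\lambda(t-s)}$. The integrand in \eqref{duhamel} is thus at most $CN_Q(t)e^{-\lambda t}e^{-\lambda s/2}\Vert x-x'\Vert$, and \eqref{lipschitz} follows.
\end{proof}

One cannot simply differentiate \eqref{eucGAS}, because $\dd(x,x')$ may be much larger than $\Vert x-x'\Vert$. We do not even know that $\dd$ is bounded on $\A$. The second lemma overcomes both difficulties.

\begin{lemma}\label{derivative}
Let $\Sigma$ be of class $C^2$ and satisfy Assumption~\ref{ass}, and suppose that $\A$ has interior points. If some metric $\dd$ achieves the rate $\lambda$, then $M_\A(t)\leq Ce^{-\lambda t}$ for all $t\geq0$.
\end{lemma}

\begin{proof}
By Theorem~\ref{rigid},
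\begin{equation}\label{pairs}
\Vert gx-gx'\Vert\leq Ce^{-\lambda t}\dd(x,x')\qquad\text{for all }x,x'\in\A,\ g\in\Sg_t.
\end{equation}
Call a closed ball of positive radius \emph{good} if it lies in $\A$ and is $\dd$-bounded. Here $k=n$, so the sets $g(\D)$ of Lemma~\ref{disc} are open in $\R^n$. They are $\dd$-bounded by Step~1 in the proof of Theorem~\ref{rigid}. Hence the centers of good balls are dense in $\A$.

Consider a good ball with center $b$ and radius $r_0$, and let $0<r\leq r_0$. Integrating $Dg$ along segments of length $r$ from $b$ and using \eqref{pairs}, we obtain
\begin{equation}\label{taylor}
\Vert Dg(b)\Vert\leq\frac{C}{r}e^{-\lambda t}+\sup_{\Vert x-b\Vert\leq r}\Vert Dg(x)-Dg(b)\Vert\qquad\text{for all }g\in\Sg_t,
\end{equation}
where $C$ depends on the good ball but not on $r$.

\emph{Step 1: $\chi\leq-\lambda$.}
Suppose instead that $\rho=\chi+\lambda>0$. For every $\varepsilon>0$ we have $M_\A(t)\leq C_\varepsilon e^{(\chi+\varepsilon)t}$. Let $L>0$ bound $\Vert\partial f/\partial x\Vert$ on the convex hull of $\A$, for all $u\in\U$, and put $\theta=\lambda/(2\lambda+2L)$. Fix a good ball as above. For $x$ in this ball, a weighted geometric mean gives
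\[
\Vert g_sx-g_sb\Vert\leq\min\left\{Ce^{-\lambda s},\,e^{Ls}\Vert x-b\Vert\right\}\leq Ce^{-\lambda s/2}\Vert x-b\Vert^\theta.
\]
By \eqref{duhamel}, it follows that $\Vert Dg(x)-Dg(b)\Vert\leq C_\varepsilon e^{(\chi+\varepsilon)t}\Vert x-b\Vert^\theta$. Put $\eta=\theta\rho/4$, and use \eqref{taylor} with $\varepsilon=\eta$ and $r=r_0e^{-\rho t/2}$:
\begin{equation}\label{center}
\Vert Dg(b)\Vert\leq Ce^{(\chi-\rho/2)t}+Ce^{(\chi-\eta)t}\leq Ce^{(\chi-\eta)t}\qquad\text{for all }g\in\Sg_t.
\end{equation}

We transfer this improvement to an arbitrary $x\in\A$. Let $a=\min\{1/2,\eta/(4L)\}$, and split $g\in\Sg_t$ as $g=g''g'$ with $g'=g_{at}$ and $g''\in\Sg_{(1-a)t}$. On $\A$, both $Dg'$ and its inverse have norm at most $e^{Lat}$. Hence \eqref{center} gives
\[
\Vert Dg''(g'b)\Vert\leq Ce^{(\chi-\eta+La)t}.
\]
By \eqref{pairs}, the trajectories from $x$ and $b$ are within $C_xe^{-\lambda(at+s)}$ of each other at time $at+s$. So \eqref{duhamel}, applied to $g''$, yields
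\[
\Vert Dg''(g'x)-Dg''(g'b)\Vert\leq C_{x,\varepsilon}\,e^{(\chi+\varepsilon)(1-a)t-\lambda at}.
\]
Taking $\varepsilon=\lambda a/2$, we conclude that
\begin{align*}
\Vert Dg(x)\Vert&\leq\Vert Dg''(g'b)\Vert\,e^{Lat}+\Vert Dg''(g'x)-Dg''(g'b)\Vert\,M_\A(at)\\
&\leq Ce^{(\chi-\eta/2)t}+C_xe^{(\chi-\lambda a/2)t}.
\end{align*}
The exponents do not depend on $x$. Thus Lemma~\ref{distortion}(ii) applies with $\omega=\chi-\frac14\min\{\eta,\lambda a\}$ and gives $\chi\leq\omega$, a contradiction.

\emph{Step 2: $N_\A$ is bounded.}
By Step~1, inequality \eqref{lipschitz} holds for $Q=Q'=\A$ with some constant $C_1$. Choose finitely many good balls, of a common radius $r\leq1/(4C_1)$, such that each $x\in\A$ is within $1/(4C_1)$ of one of the centers. We use \eqref{lipschitz} once to pass from $x$ to that center, and once to bound the last term of \eqref{taylor}. This gives
\[
e^{\lambda t}\Vert Dg(x)\Vert\leq\frac Cr+\frac12N_\A(t)\qquad\text{for all }x\in\A,\ g\in\Sg_t.
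\]
Since $N_\A$ is finite and nondecreasing, $N_\A(t)\leq2C/r$ for all $t$.
\end{proof}

We can now give the exact answer for attractors with interior points. The conformal factor below is built from a Lyapunov function, as is customary in converse contraction theorems; see \cite{giesl}.

\begin{theorem}\label{finsler}
Let $\Sigma$ be of class $C^2$ and satisfy Assumption~\ref{ass}, and suppose that $\A$ has interior points. For each $\lambda>0$ the following are equivalent:
\begin{itemize}
\item[(1)] Some metric on $\R^n$, not necessarily continuous, achieves the rate $\lambda$.
\item[(2)] There is $C$ such that $\Vert\partial\xi_{x\upsilon}(t)/\partial x\Vert\leq Ce^{-\lambda t}$ for all $x\in\A$, $\upsilon\in\mathcal{U}$, and $t\geq0$.
\item[(3)] There is a smooth function $\psi\geq0$ such that the distance of the complete Riemannian metric with line element $e^{\psi(x)}\Vert dx\Vert$ achieves the rate $\lambda$.
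\item[(4)] There is a locally Lipschitz function $F:\R^n\times\R^n\rightarrow\R_0^+$ such that each $F(x,\cdot)$ is a norm, $F(x,v)\geq\Vert v\Vert$, and
\[
F(gx,Dg(x)v)\leq e^{-\lambda t}F(x,v)\qquad\text{for all }x,v\in\R^n,\ t\geq0,\ g\in\Sg_t.
\]
\end{itemize}
In particular, $\lambda^*(\Sigma)=\max\{0,-\chi\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{derivative} shows that (1) implies (2), and (3) trivially implies (1). If (4) holds, the length distance of $F$ is a complete metric that achieves the rate $\lambda$ with $C=1$, so (1) holds. It remains to derive (3) and (4) from (2).

Under (2) we have $\chi\leq-\lambda$, and $N_\A$ is bounded. Inequality \eqref{lipschitz} with $Q=\A$ shows that $N_{Q'}$ is bounded for every compact invariant $Q'$. Using \eqref{lipschitz} once more, with $Q=Q'$, we find for every compact $Q$, all $x,x'\in Q$, and all $g\in\Sg_t$:
\begin{equation}\label{compact}
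e^{\lambda t}\Vert Dg(x)\Vert\leq C_Q,\qquad e^{\lambda t}\Vert Dg(x)-Dg(x')\Vert\leq C_Q\Vert x-x'\Vert.
\end{equation}

Choose a smooth nondecreasing function $\Psi:\R_0^+\rightarrow\R_0^+$ with
\[
\kappa_0w\Psi'(w)\geq\lambda+\max\left\{\left\Vert\tfrac{\partial f}{\partial x}(x,u)\right\Vert:W(x)\leq w,\ u\in\U\right\}\qquad\text{for }w\geq1,
\]
and put $\psi=\Psi\circ W$. Let $\xi$ be a trajectory and $v(t)$ a solution of the variational equation along it. While $W(\xi(t))\geq1$, the choice of $\Psi$ makes $e^{\lambda t+\psi(\xi(t))}\Vert v(t)\Vert$ nonincreasing. Once $\xi$ is in the compact invariant set $\{W\leq1\}$, the first bound in \eqref{compact} applies, and $\psi(\xi(t))$ is still nonincreasing. Hence there is one constant $C$ with
\begin{equation}\label{conformal}
e^{\psi(gx)}\Vert Dg(x)v\Vert\leq Ce^{-\lambda t}e^{\psi(x)}\Vert v\Vert\qquad\text{for all }x,v\in\R^n,\ g\in\Sg_t.
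\end{equation}
Integration along curves gives (3). The Riemannian metric is complete because $\psi\geq0$.

Finally, define
\[
F(x,v)=\sup_{t\geq0}\ \sup_{g\in\Sg_t}e^{\lambda t+\psi(gx)}\Vert Dg(x)v\Vert.
\]
This is finite by \eqref{conformal}. It is a norm in $v$, and the term $t=0$ gives $F(x,v)\geq\Vert v\Vert$. The decay inequality follows from the chain rule. By \eqref{compact}, the maps $g$ and $e^{\lambda t}Dg$ are bounded and Lipschitz on each ball, uniformly in $t$ and $g\in\Sg_t$. Hence $F$ is locally Lipschitz, which proves (4).
\end{proof}

\begin{remark}
The condition on $\A$ can often be checked at a single point. Suppose that the vector fields $f(\cdot,u)$ are smooth and that the Lie algebra they generate has rank $n$ at one equilibrium $q_u$. Then the set reachable from $q_u$ has interior points \cite{krener}, and this set is contained in $\A$.
\end{remark}

\subsection{Examples}
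The first example shows that neither the decay nor the gain can be linearized in the incremental setting, in contrast with \cite{GSW}.

\begin{example}
Let $\dot x=-x^3+u$ with $\U=[-1,1]$. The distance $z$ between two trajectories satisfies $\dot z\leq-z^3/4+|\upsilon-\upsilon'|$. So the system is $\delta$-ISS, with decay of order $t^{-1/2}$ and gain of order $r^{1/3}$. The equilibria $q_u=u^{1/3}$ fill the invariant interval $[-1,1]$, which is therefore $\A$.

Apply \eqref{eucGAS} with $x=1$, $x'=0$, and $\upsilon=0$. Then apply \eqref{eucISS} to the equilibria of the constant inputs $r$ and $0$, and let $t\rightarrow\infty$. In \emph{every} metric, the functions in \eqref{GAS} and \eqref{ISS} must satisfy
\[
\beta(\dd(1,0),t)\geq c^{-1}(1+2t)^{-1/2},\qquad\gamma(r)\geq c^{-1}r^{1/3}\quad(0\leq r\leq1).
\]
Both Euclidean orders are thus optimal. In particular $\lambda^*(\Sigma)=0$, although $\lambda^*=\infty$ for each constant input taken alone. The system has $\delta_\exists$-GAS Lyapunov functions by \cite{ZM}. By Corollary~\ref{quasi}, no symmetric one satisfies the triangle inequality up to a constant factor.
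\end{example}

The second example shows that interior points are needed in Theorem~\ref{finsler}. Without them, $\lambda^*(\Sigma)$ is not determined by the variational equation along $\A$.

\begin{example}
Let $\ell\geq3$ be an odd integer, $0<\mu<1/\ell$, and $\U=[-1,1]^2$. Consider
\[
\dot x_1=-x_1+u_1+u_2x_2^\ell,\qquad\dot x_2=-\mu x_2.
\]
The equations are affine in $(x_1,x_2^\ell)$. Variation of constants shows that the regular metric $|x_1-x_1'|+|x_2^\ell-(x_2')^\ell|$ achieves the rate $\ell\mu$. The attractor is $[-1,1]\times\{0\}$.

The curve $\zeta(t)=(0,e^{-\mu t})$ is a trajectory both for the zero input and for the input $(-e^{-\ell\mu t},1)$. Starting at the origin, these two inputs lead to the origin and to $(-h(t),0)$, respectively, where
\[
h(t)=\int_0^te^{-(t-s)}e^{-\ell\mu s}\,ds\geq(1-e^{-t})e^{-\ell\mu t}.
\]
If a metric $\dd$ achieves the rate $\lambda$, both points are within $\dd$-distance $Ce^{-\lambda t}$ of $\zeta(t)$. The triangle inequality and \eqref{lower} give $h(t)\leq Ce^{-\lambda t}$, so $\lambda\leq\ell\mu$. Hence $\lambda^*(\Sigma)=\ell\mu$. Yet along $\A$ the variational equation has the matrix $\operatorname{diag}(-1,-\mu)$, whatever the value of $\ell$.
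\end{example}

\begin{remark}
Continuous time is essential in Theorem~\ref{rigid}. Minkowski's question mark function is a homeomorphism of $[0,1]$ that conjugates the maps $x/(1+x)$ and $1/(2-x)$ to $y/2$ and $(y+1)/2$. This pair of maps therefore has attractor $[0,1]$ and contracts a continuous metric by the factor $1/2$. Nevertheless, the $j$th iterate of the first map sends $0$ and $1$ to points at Euclidean distance $1/(j+1)$.
\end{remark}

\end{document}
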